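# A SHORT PROOF OF EXPONENTIAL CONVERGENCE OF THE NORMALIZED LMS ALGORITHM WITH ERGODIC INPUTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of Bitmead and Anderson's theorem that the homogeneous normalized LMS algorithm, with gain in $(0,2)$ and a stationary ergodic input of full rank, converges exponentially with probability one. The usual contraction estimate over a block of iterations is replaced by a triangle inequality for a single iteration. The original constants are recovered, and a sharper upper rate is obtained for filters with two or more taps. As in the original proof, the upper constant applies to the squared error. An example shows that the square, which is missing from the printed statement, cannot be dropped.

## 1. Introduction

An adaptive filter that has to follow a changing system is run with a constant gain, and its performance then depends on how quickly it forgets old errors. This is awkward to analyse because successive regressors overlap and are therefore dependent. Bitmead and Anderson [1] showed that ergodicity and full rank are enough to give an explicit exponential rate. Our purpose is to prove their theorem more simply.

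The filtering problem is as follows. An output $y_k=\mathbf x_k'w^*$ is observed, where $\mathbf x_k=[x_k\ x_{k-1}\ \cdots\ x_{k-N+1}]'$ holds the latest $N$ inputs and $w^*$ is unknown. The normalized LMS algorithm updates an estimate $w_k$ by

$$w_{k+1}=w_k+\mu\,(y_k-\mathbf x_k'w_k)\frac{\mathbf x_k}{\|\mathbf x_k\|^2},\tag{1}$$

where the norm is Euclidean. In terms of the error $v_k=w_k-w^*$ and the unit vector $a_k=\mathbf x_k/\|\mathbf x_k\|$, this reads

$$v_{k+1}=v_k-\mu\,(a_k'v_k)\,a_k .\tag{2}$$

Nagumo and Noda [2] obtained exponential convergence of (2) for independent, identically distributed inputs. Sondhi and Mitra [3] treated a continuous-time version, assuming that every interval of a fixed length carries sufficient excitation.

Bitmead and Anderson [1] need excitation only on average. They cut time into blocks of $n$ steps and bound the displacement of $v_k$ within a block by Cauchy's inequality. From this they deduce a contraction factor for the block, in terms of the least eigenvalue of $\sum a_ja_j'$. Their later paper [4] develops a Lyapunov theory for ergodic and mixing coefficients. Dai and Schön [5] use a similar displacement argument for the cyclic Kaczmarz method, which is (2) with periodic $a_k$.

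The shortest derivation of such a block factor known to us collects the errors of the block in a vector, expresses them through a triangular system, and bounds the norm of the triangular matrix. Oswald and Zhou [6] describe this method for successive over-relaxation, and Yao and Zhang [7, Theorem 5] give a concise version for rank-one updates. A block factor is only the first half of a proof of the ergodic result, however. In [1] one goes on to multiply the factors, average their logarithms, apply Jensen's inequality and fill in the times between blocks. The averaging also needs repair, because every $n$-th term of an ergodic sequence need not form an ergodic sequence.

We derive no block factor. We test the direction of $v_i$ against the regressor that arrives $j$ steps later, and observe that raising $j$ by one costs little when the results are summed along the whole trajectory. The ergodic theorem then applies directly.

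The energy identity for (2), the eigenvalue measure of excitation, and the principle that small errors cause small movements are taken from [1]. Studying the logarithm of a norm through the direction of the state is a classical device of Furstenberg [8] and Khas'minskii [9], used for persistently excited gradient flows in [10]. The recursion in the delay $j$ is our contribution, and we have not met it elsewhere.

Section II states the theorem and explains the method, Section III examines the constants, and Section IV concludes. The Appendix holds the entire proof. Its only non-elementary ingredient is Birkhoff's theorem [11], in this form: the time averages of a bounded measurable function of finitely many consecutive terms of a stationary ergodic sequence converge to its expectation with probability one.

## II. Main Result

We write $\gamma=\mu(2-\mu)=1-(1-\mu)^2$. For a window length $n\ge1$, put

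$$\ell_i=\lambda_{\min}\Big(\sum_{j=0}^{n-1}a_{i+j}a_{i+j}'\Big),\qquad m_n=E[\ell_0],\qquad q_n=1+n\mu+\tfrac13(n\mu)^2 .$$

The matrix defining $\ell_i$ has trace $n$, so $\ell_i$ and $m_n$ lie in $[0,n/N]$.

**Theorem 1:** Suppose that $\{x_k\}$ is stationary and ergodic, that $\mathbf x_k\ne0$ with probability one, and that $E[\mathbf x_k\mathbf x_k']$ is positive definite. Let $\{v_k\}$ obey (2) with $0<\mu<2$, and define

$$\underline\lambda=|1-\mu|,\qquad \overline\beta_n=\frac{\gamma\,m_n}{(1+n\mu)^2},\qquad \overline\lambda=\min_{n>(\mu N)^{-1}}(1-\overline\beta_n)^{1/n}.$$

Then the minimum is attained and $\underline\lambda\le\overline\lambda<1$. With probability one,

$$\|v_k\|\ge\underline\lambda^{\,k}\|v_0\|\quad\text{for all }k,\tag{3}$$

$$\|v_k\|^2\le\overline\lambda^{\,k}\|v_0\|^2\quad\text{for all large }k.\tag{4}$$

Moreover, for each $n\ge1$, with probability one,

$$\|v_k\|^2\le\exp\Big(-\frac{\gamma\,m_n}{n\,q_n}\,k\Big)\|v_0\|^2\quad\text{for all large }k.\tag{5}$$

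The random times after which (4) and (5) hold can be chosen independently of $v_0$.

**Proof:** This is given in the Appendix.

The hypotheses and the constants $\underline\lambda$, $\overline\beta_n$, $\overline\lambda$ are those of [1, Theorem 1], while (5) is additional. Two slips in the printed statement have been corrected. First, its upper bound is written for $|v_k|$, although the proof in [1] concerns $v_k'v_k$, as (4) does. The bound for the unsquared norm is false in general (Section III(a)). Second, its assertion $\underline\lambda>0$ requires $\mu\ne1$.

The proof turns on one observation. Let $u_i=v_i/\|v_i\|$. Since (2) never lengthens the error, every unit vector $a$ satisfies

$$|a'u_i|\le|a'u_{i+1}|+\mu\,|a_i'u_i| .\tag{6}$$

Taking Euclidean norms over time in (6) gives the following deterministic estimate.

**Lemma 1:** Let $\{a_i\}$ be any unit vectors and let $\{v_i\}$ obey (2) with $0<\mu<2$. For $k\ge n\ge1$,

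$$\|v_k\|^2\le\exp\Big(-\frac{\gamma}{S_n}\sum_{i=0}^{k-n}\ell_i\Big)\|v_0\|^2,\qquad\text{where } S_n=\sum_{j=0}^{n-1}(1+j\mu)^2 .\tag{7}$$

The lemma is proved at the start of the Appendix. It involves no probability, so it has an immediate consequence for nonstationary inputs.

**Corollary 1:** In the setting of Lemma 1, suppose that $\liminf_k k^{-1}\sum_{i<k}\ell_i>c>0$ for some $n$. Then $\|v_k\|^2\le e^{-\gamma ck/S_n}\|v_0\|^2$ for all large $k$.

The exponent in (7) is linear in the $\ell_i$, so Jensen's inequality is not needed. The bound holds at every $k\ge n$, so there are no intermediate times to fill in. Most importantly, the sum runs over all starting times $i$, which is the sum to which Birkhoff's theorem applies.

By contrast, an average over disjoint blocks may have the wrong limit. Take $N=n=2$, and let the input repeat $1,1,1,0$ with a uniformly random phase. This input satisfies the hypotheses of Theorem 1, and $\ell_i$ repeats the values $1-2^{-1/2},\ 0,\ 1-2^{-1/2},\ 1$. The averages of $\ell_0,\ell_2,\ell_4,\dots$ tend to $1-2^{-1/2}$ or to $1/2$ according to the phase, and neither limit is $m_2$.

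## III. Implications for the Convergence Rate of the Homogeneous Algorithm

We now consider how much of the unsquared upper bound printed in [1] is true.

**(a) Failure for Short Windows.**

Take $N=4$ and $\mu=1/12$, and let the input repeat $1,0,0,0$ with a uniformly random phase. The regressors cycle through the four coordinate vectors, so $E[\mathbf x_k\mathbf x_k']=I/4$ and Theorem 1 applies. Each cycle multiplies every coordinate of the error by $1-\mu$, and hence

$$\|v_{4r}\|=(11/12)^r\|v_0\| .$$

The length $n=4$ exceeds $(\mu N)^{-1}=3$, and it has $m_4=1$ and $\overline\beta_4=23/256$. Therefore

$$\overline\lambda^{\,4}\le 233/256<11/12 .$$

For $v_0\ne0$ the ratio $\|v_k\|/\overline\lambda^{\,k}$ is unbounded. Thus the squares in (4) cannot be removed, even at the price of a constant factor.

**(b) Validity for Long Windows.**

Under the hypotheses of Theorem 1, every $n\ge4/\mu$ does give, with probability one,

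$$\|v_k\|\le(1-\overline\beta_n)^{k/n}\|v_0\|\quad\text{for all large }k.\tag{8}$$

For $N=1$ this follows from $\|v_k\|=\underline\lambda^{\,k}\|v_0\|$ and $\underline\lambda\le\overline\lambda$. For $N\ge2$, put $t=n\mu\ge4$ and $b=\gamma m_n\le 2\mu n/N\le t$. Then

$$2q_n+b\le2+3t+\tfrac23t^2\le(1+t)^2,$$

so $e^{-b/(2q_n)}\le1-b/(2q_n+b)\le1-\overline\beta_n$. The square root of (5) now gives (8). For these windows the exponent is twice the one reached by the argument of [1].

## IV. Conclusion

For stationary ergodic inputs of full rank, exponential convergence of (2) with Bitmead and Anderson's constants follows from the energy identity, the one-step inequality (6) and Birkhoff's theorem. No contraction factor for a block is needed, and neither are the steps that assemble such factors into a rate. The upper constant governs the squared error, and it also governs the error itself if only windows with $n\mu\ge4$ are admitted. All of these results concern sample paths; we make no claim about mean-square rates.

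## V. Appendix - Proof of Theorem 1

**(i) Upper Exponential Bound**

We first prove Lemma 1. Squaring (2) gives the energy identity

$$\|v_{i+1}\|^2=\|v_i\|^2-\gamma\,(a_i'v_i)^2 .\tag{9}$$

We may assume $v_k\neq0$, so that $u_i=v_i/\|v_i\|$ is defined for all $i\le k$. For $0\le j<n$, put

$$R_j=\Big[\sum_{i=0}^{k-1-j}(a_{i+j}'u_i)^2\Big]^{1/2}.$$

By (9) and $1-s\le e^{-s}$,

$$\|v_k\|^2=\|v_0\|^2\prod_{i=0}^{k-1}\big[1-\gamma(a_i'u_i)^2\big]\le e^{-\gamma R_0^2}\,\|v_0\|^2 .\tag{10}$$

For a unit vector $a$, (2) gives $|a'v_i|\le|a'v_{i+1}|+\mu|a_i'v_i|$. Dividing by $\|v_i\|$, which is at least $\|v_{i+1}\|$, yields (6).

For $1\le j<n$, put $a=a_{i+j}$ in (6) and take Euclidean norms over $0\le i\le k-1-j$. The numbers $a_{i+j}'u_{i+1}$ are among those defining $R_{j-1}$, and the numbers $a_i'u_i$ are among those defining $R_0$. Hence

$$R_j\le R_{j-1}+\mu R_0,\qquad\text{and so}\qquad R_j\le(1+j\mu)R_0 .$$

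Since $u_i$ is a unit vector, $\ell_i\le\sum_{j<n}(a_{i+j}'u_i)^2$. Summing over $i$,

$$\sum_{i=0}^{k-n}\ell_i\le\sum_{j=0}^{n-1}R_j^2\le S_nR_0^2 .$$

Together with (10), this proves Lemma 1.

Birkhoff's theorem gives $k^{-1}\sum_{i=0}^{k-n}\ell_i\to m_n$ with probability one. Also

$$S_n<\int_0^n(1+s\mu)^2\,ds=nq_n .$$

When $m_n>0$, this strict inequality and (7) give (5) from some time on, and that time does not involve $v_0$. When $m_n=0$, (5) follows from (9).

To recover the constant of [1], let $N\ge2$ and $b=\gamma m_n$. Then $b\le2\mu n/N\le n\mu$, so $q_n+b\le(1+n\mu)^2$. Using $e^{-s}\le(1+s)^{-1}$ for $s\ge0$, we get

$$e^{-b/q_n}\le1-\frac{b}{q_n+b}\le1-\overline\beta_n .$$

Thus (5), at the minimizing $n$, implies (4). The existence of that $n$ and the scalar case $N=1$ are dealt with in (iii).

**(ii) Lower Exponential Bound**

Since $(a_i'v_i)^2\le\|v_i\|^2$ and $1-\gamma=\underline\lambda^2$, identity (9) gives $\|v_{i+1}\|\ge\underline\lambda\|v_i\|$. This proves (3).

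**(iii) The Constants**

Call $n$ admissible if $n>(\mu N)^{-1}$. For $z\ne0$ we have $E[(\mathbf x_0'z)^2]>0$, so $a_0'z\ne0$ with positive probability. Hence $E[a_0a_0']$ is positive definite. By Birkhoff's theorem, with probability one $n^{-1}\sum_{j<n}a_ja_j'$ tends to this matrix and so is eventually positive definite. Therefore $\overline\beta_n>0$ for some admissible $n$.

Put $\delta=1-\underline\lambda$, so that $0<\delta\le\mu$ and $\gamma\le2\delta$. Every admissible $n$ has $N(1+n\mu)>2$, and hence

$$\overline\beta_n\le\frac{2n\delta}{N(1+n\mu)^2}\le\frac{n\delta}{1+n\delta}.$$

It follows that

$$1\ge(1-\overline\beta_n)^{1/n}\ge(1+n\delta)^{-1/n}\ge e^{-\delta}\ge\underline\lambda .$$

As $(1+n\delta)^{-1/n}\to1$, the sequence being minimized tends to $1$, and we have seen that one of its terms is below $1$. So the minimum is attained and $\underline\lambda\le\overline\lambda<1$.

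Finally, if $N=1$ then $\|v_k\|^2=\underline\lambda^{2k}\|v_0\|^2\le\overline\lambda^{\,k}\|v_0\|^2$, which is (4).

∇∇∇
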